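\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Solving Zero-Sum Games with Few Matrix-Vector Products:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that an $\epsilon$-approximate Nash equilibrium of a zero-sum game with payoff matrix $A\in[-1,1]^{m\times n}$ can be computed deterministically from $O(\epsilon^{-2/3}\log(mn))$ products with $A$ and $A^\top$. This implies the $\tilde O(\epsilon^{-8/9})$ theorem of Karmarkar, O'Carroll, and Sidford (2025), as well as their near-optimal $\tilde O(\epsilon^{-2/3})$ bound (2026). Their proofs nest an inner solver in a binary search in a proximal point method. Ours analyzes a single loop of multiplicative weights. The new ingredient is a small penalty on any action whose probability reaches a record high. The penalty creates a negative regret term that cancels the cost of learning $A$.
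\end{abstract}

\section{Introduction}

This paper concerns the number of matrix-vector products needed to approximately solve the zero-sum game
\[
\min_{x\in\Delta^n}\max_{y\in\Delta^m} y^\top Ax,
\]
where $\Delta^k$ is the probability simplex in $\R^k$ and $A\in[-1,1]^{m\times n}$ is unknown. A \emph{matrix-vector query} at $(x,y)$ reveals $(Ax,A^\top y)$.

Mirror prox \cite{Nem04} and smoothing \cite{Nes05} reach accuracy $\epsilon$ with $\tilde O(\epsilon^{-1})$ queries, where tildes suppress polylogarithmic factors in $m$, $n$, and $1/\epsilon$. That bound stood for twenty years, until Karmarkar, O'Carroll, and Sidford \cite{KOS25} lowered it to $\tilde O(\epsilon^{-8/9})$. They later obtained $\tilde O(\epsilon^{-2/3})$ \cite{KOS26}, matching a lower bound of Kornowski and Shamir \cite{KS}.

Both upper bounds have three layers. An outer proximal method produces regularized games, a binary search tunes the regularization until each game is multiplicatively stable, and an inner solver either makes progress on that game or learns part of $A$. The second paper simplifies some parts of the first but needs a more elaborate outer method, and it runs to over forty pages. We know of no shorter proof of either bound. It is natural to ask:
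\begin{center}
\emph{Can a single loop with an elementary analysis achieve these rates?}
\end{center}
We show that it can.

\subsection{Our results}

We use the usual notion of approximate equilibrium. Below, $\mathcal X$ is either $\Delta^n$ or the Euclidean unit ball $\B^n$.

\begin{definition}[$\epsilon$-solution]
A pair $(x,y)\in\mathcal X\times\Delta^m$ is an \emph{$\epsilon$-solution} if
\[
\gap(x,y):=\max_{i\in[m]}(Ax)_i-\min_{v\in\mathcal X}y^\top Av\le\epsilon .
\]
\end{definition}

\paragraph{$\ell_1$-$\ell_1$ games (zero-sum games).}
Here $\mathcal X=\Delta^n$ and $|A_{ij}|\le1$ for all $i,j$. The following theorem implies the main theorem of \cite{KOS25} and its strengthening in \cite{KOS26}.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$, an $\epsilon$-solution of an $\ell_1$-$\ell_1$ game can be found deterministically with at most $2\lceil 24\,\epsilon^{-2/3}\log(mn)\rceil$ matrix-vector queries.
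\end{theorem}

\paragraph{$\ell_2$-$\ell_1$ games.}
Here $\mathcal X=\B^n$ and the rows of $A$ lie in $\B^n$. We assume $m\ge2$, repeating a row if necessary. The same argument recovers the $\tilde O(\epsilon^{-7/9})$ bound of \cite{KOS25} and the $\tilde O(\epsilon^{-2/3})$ bound of \cite{KOS26} for these games.

\begin{theorem}\label{thm:ball}
For every $\epsilon>0$, an $\epsilon$-solution of an $\ell_2$-$\ell_1$ game can be found deterministically with at most $2\lceil 24\,\epsilon^{-2/3}\log m\rceil$ matrix-vector queries.
\end{theorem}

All our queries lie in $\mathcal X\times\Delta^m$. As in \cite{KOS25,KOS26}, only queries are counted. Between queries, our algorithm solves an explicit fixed-point equation. The exponent in Theorem~\ref{thm:main} does not depend on the power of that operation: Proposition~\ref{prop:convex} replaces it with explicit entropy-regularized matrix games, at the price of a factor $O(\log^{1/3}(mn))$.

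\subsection{Additional related work}

\paragraph{Lower bounds.}
In sufficiently high dimension, deterministic algorithms need $\tilde\Omega(\epsilon^{-2/3})$ queries for both kinds of game \cite{KS}. A preprint of Wu and Fang \cite{WF26} reports the same exponent for randomized algorithms.

\paragraph{Sources of our techniques.}
The closest works are \cite{KOS25,KOS26}. We use none of their results, but we take three ideas from \cite{KOS25}. The first is to charge bad predictions to progress in learning $A$, measured in a Euclidean norm weighted by the strategies. The second is to keep the learned model when the weights change, paying for the change in $\ell_1$. The third is to tie the step size to the KL divergence moved, which follows the large-step condition of Monteiro and Svaiter \cite{MS10}.

Our model update is a weighted, box-constrained form of Broyden's secant update \cite{Bro65}. Jiang and Mokhtari \cite{JM24} learn a Jacobian online inside a Euclidean extragradient method. Our regret bound combines optimistic prediction \cite{RS13} with the Prod update \cite{CMS07}. Bounds of this type, involving only the comparator's prediction errors, are due to Steinhardt and Liang \cite{SL14}. Negative regret triggered by records appears in the bandit literature, where a learning rate is raised when a probability reaches a record \emph{low} \cite{ALNS17}. What we add is the use of the running maximum of the iterates as the weight vector, together with a penalty on record highs that pays for its growth.

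\subsection{Directions for future work}

We do not know the optimal logarithmic factor in Theorem~\ref{thm:main}. We also make no claim about running time, and it would be interesting to reach this query bound with nearly linear work per query.

\subsection{Overview of approach}

A classical reduction lets us work on one simplex: given a skew-symmetric $G\in[-1,1]^{d\times d}$, we seek $w\in\Delta^d$ with every entry of $Gw$ small. Let $L=\log d$.

\paragraph{Long steps from good predictions.}
To move from a center $z$ to a point $w$, mirror prox predicts the payoff $Gw$ by $Gz$. We predict it by $Gz+M(w-z)$, where $M$ is a model of $G$. The resulting regret bound has a positive term for the prediction errors and a negative term $-\sum_tK_t$, where $K_t$ is the KL divergence moved in round $t$. If the error term can be removed, then $\sum_tK_t=O(L)$. Step sizes $\eta_t\approx K_t^{-1/2}$ then sum to $\Omega(T^{3/2}/\sqrt L)$ over $T$ rounds, and the gap is $O((L/T)^{3/2})$.

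\paragraph{Learning the matrix.}
After each round we correct each row of $M$, as little as possible, to agree with the observed product $G(w-z)$. The error in a row, multiplied by the step size, is controlled by the length of its correction. Here length is measured in a Euclidean norm whose weights must dominate $w$ and $z$ up to a constant. For fixed weights, the Pythagorean inequality bounds the sum of the squared corrections. The difficulty is that $w$ and $z$ move. For zero-sum games, \cite{KOS25} confines them to a multiplicative ball and restarts the model in each ball, while \cite{KOS26} redesigns the outer loop to control the drift.

\paragraph{Penalizing records.}
We take as weights the coordinatewise maximum $p$ of all iterates so far. These weights only grow, so the cost of learning each row is $O(\norm p_1)$. To pay this cost, we reduce the payoff of action $i$ by $\frac14(1-p_i/p_i')$ whenever its record rises from $p_i$ to $p_i'$. A record can only climb from $1/d$ to $1$, so any fixed action loses at most $L/4$ in total. The algorithm, however, plays $i$ with probability $p_i'$ at that moment, so it loses $\frac14(\norm p_1-1)$ in total. A regret bound for the penalized payoffs therefore gives a regret bound for the true payoffs with an extra term $-\frac14\norm p_1$. This cancels the cost of learning.

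\paragraph{Paper organization.}
Sections~\ref{sec:prelim} and~\ref{sec:main} contain the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:ext} gives the two extensions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{General notation.}
On vectors, subscripts index coordinates and superscripts index rounds. Inequalities and maxima of vectors are coordinatewise, and logarithms are natural. We write $w_i\propto v_i$ for $w=v/\sum_jv_j$. For a positive vector $q$, let $\norm v_q^2=\sum_jq_jv_j^2$; the symbols $\norm\cdot_1,\norm\cdot_2,\norm\cdot_\infty$ keep their usual meaning. Finally, $\KL(w\|z)=\sum_jw_j\log(w_j/z_j)$, with $0\log0=0$.

We use two textbook facts. A continuous map from a nonempty compact convex subset of $\R^k$ to itself has a fixed point (Brouwer's theorem). If $\mu'$ is the projection of $\mu$ onto a closed convex set $C$ in an inner-product norm, then $\norm{\mu'-\mu}^2\le\norm{a-\mu}^2-\norm{a-\mu'}^2$ for all $a\in C$ (the Pythagorean inequality).

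\paragraph{Symmetrization.}
The following reduction is von Neumann's; see \cite{GKT50}. Let $d=mn$ and define the skew-symmetric matrix $G\in[-1,1]^{d\times d}$ by $G_{(i,j),(i',j')}=\frac12(A_{ij'}-A_{i'j})$. View $w\in\Delta^d$ as a distribution on $[m]\times[n]$ with marginals $y\in\Delta^m$ and $x\in\Delta^n$. Then
\begin{equation}\label{eq:sym}
(Gw)_{(i,j)}=\tfrac12\big((Ax)_i-(A^\top y)_j\big),
\qquad\text{so}\qquad
\gap(x,y)=2\max_{k\in[d]}(Gw)_k .
\end{equation}
In particular, one query to $A$ yields $Gw$. Note also that $\max_k(Gw)_k\ge\ip{w}{Gw}=0$.

\paragraph{Two elementary bounds.}
The first bound compares the KL divergence with a weighted Euclidean norm. It does not require the two distributions to be close.

\begin{lemma}\label{lem:kl}
For positive $w,z\in\Delta^d$ and any $r\in\R^d$,
\[
\ip{r}{w-z}^2\le2\,\KL(w\|z)\sum_j(w_j+z_j)r_j^2 .
\]
\end{lemma}
\begin{proof}
Since $-\log s\ge1-s$, we have $\KL(w\|z)\ge2\sum_jw_j\big(1-\sqrt{z_j/w_j}\big)=\sum_j(\sqrt{w_j}-\sqrt{z_j})^2$. Write $w_j-z_j=(\sqrt{w_j}-\sqrt{z_j})(\sqrt{w_j}+\sqrt{z_j})$, apply Cauchy--Schwarz, and use $(\sqrt{w_j}+\sqrt{z_j})^2\le2(w_j+z_j)$.
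\end{proof}

The second bound controls successive projections under growing weights.

\begin{lemma}\label{lem:proj}
Let $q^1\le\dots\le q^T$ be positive vectors in $\R^k$, and let $a,\mu^1\in[-1,1]^k$. Suppose each $\mu^{t+1}$ is the $\norm\cdot_{q^t}$-projection of $\mu^t$ onto a closed convex subset of $[-1,1]^k$ containing $a$. Then $\sum_{t=1}^T\norm{\mu^{t+1}-\mu^t}_{q^t}^2\le4\norm{q^T}_1$.
\end{lemma}
\begin{proof}
Put $q^0=0$ and $\Psi_t=\sum_jq_j^t(a_j-\mu_j^{t+1})^2$. The Pythagorean inequality and $|a_j-\mu_j^t|\le2$ give
\[
\norm{\mu^{t+1}-\mu^t}_{q^t}^2\le\norm{a-\mu^t}_{q^t}^2-\Psi_t
\le\Psi_{t-1}-\Psi_t+4\big(\norm{q^t}_1-\norm{q^{t-1}}_1\big).
\]
Sum over $t$, using $\Psi_0=0\le\Psi_T$.
\end{proof}

\section{Algorithm for \texorpdfstring{$\ell_1$-$\ell_1$}{l1-l1} games}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. The case $d=1$ is trivial, so let $d\ge2$ and $L=\log d$. The algorithm maintains a center $z^t$, a vector of records $p^t$, and a model $M^t$ of $G$.

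\begin{algorithm}[Multiplicative weights with record penalties]\label{alg}
Set $\delta=L/T$, $z^1=p^0=(1/d,\dots,1/d)$, and $M^1=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item \emph{Predict.} Query $Gz^t$. Without further queries, choose $w^t\in\Delta^d$ satisfying
\begin{equation}\label{eq:w}
w_i^t\propto z_i^t\exp(\eta_t\hat g_i^t),
\end{equation}
where $\hat g^t$ and $\eta_t$ depend on $w^t$ through
\[
\hat g^t=Gz^t+M^t(w^t-z^t),\qquad K_t=\KL(w^t\|z^t),\qquad \eta_t=\frac1{16\sqrt{K_t+\delta}} .
\]
\item \emph{Correct and penalize.} Query $g^t=Gw^t$, let $e^t=\eta_t(g^t-\hat g^t)$, and set
\begin{equation}\label{eq:z}
p^t=\max(p^{t-1},w^t),\qquad
\lambda_i^t=\frac14\Big(1-\frac{p_i^{t-1}}{p_i^t}\Big),\qquad
z_i^{t+1}\propto w_i^t\,(1+e_i^t-\lambda_i^t).
\end{equation}
\item \emph{Learn.} For each $i$, let row $i$ of $M^{t+1}$ be the $\norm\cdot_{p^t}$-projection of row $i$ of $M^t$ onto
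\[
\big\{\mu\in[-1,1]^d:\ \ip{\mu}{w^t-z^t}=(Gw^t-Gz^t)_i\big\}.
\]
\end{enumerate}
Return $\bar w=\frac1S\sum_t\eta_tw^t$, where $S=\sum_t\eta_t$.
\end{algorithm}

We write $P_t=\norm{p^t}_1$. We first check that every step makes sense.

\begin{lemma}\label{lem:ok}
Algorithm~\ref{alg} is well defined. In every round, $z^t$ and $w^t$ are positive, $\norm{e^t}_\infty\le\frac14$, and $w^t+z^t\le4p^t$.
\end{lemma}
\begin{proof}
Assume inductively that $0<z^t\le3p^{t-1}$ and $M^t\in[-1,1]^{d\times d}$, as holds for $t=1$. The normalized right side of \eqref{eq:w} is a continuous function of $w^t\in\Delta^d$, so Brouwer's theorem gives a solution, which is necessarily positive. For definiteness, take the lexicographically least one.

We have $e^t=\eta_t(G-M^t)(w^t-z^t)$, and the entries of $G-M^t$ lie in $[-2,2]$. Lemma~\ref{lem:kl} gives $(e_i^t)^2\le16\eta_t^2K_t\le\frac1{16}$. Since $0\le\lambda_i^t\le\frac14$, the factors $1+e_i^t-\lambda_i^t$ lie in $[\frac12,\frac54]$. Hence $0<z^{t+1}\le\frac52w^t\le3p^t$. The set in Step~3 contains row $i$ of $G$, so $M^{t+1}$ exists and has entries in $[-1,1]$. Finally, $w^t+z^t\le p^t+3p^{t-1}\le4p^t$.
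\end{proof}

\subsection{Regret bound with record penalties}

The next lemma produces the negative term. We state it for arbitrary payoffs and predictions.

\begin{lemma}\label{lem:regret}
Let $g^t,\hat g^t\in\R^d$ and $\eta_t>0$ be such that $e^t=\eta_t(g^t-\hat g^t)$ satisfies $\norm{e^t}_\infty\le\frac14$. Suppose \eqref{eq:w} and \eqref{eq:z} hold with $z^1=p^0$ uniform, and let $K_t=\KL(w^t\|z^t)$. Then for every $i\in[d]$,
\[
\sum_{t=1}^T\eta_t\big(g_i^t-\ip{w^t}{g^t}\big)+\sum_{t=1}^TK_t
\le2L+2\sum_{t=1}^T(e_i^t)^2-\frac{P_T}4 .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:w}, the quantity $\log(w_i^t/z_i^t)-\eta_t\hat g_i^t$ does not depend on $i$, so it equals its average under $w^t$. That is,
\begin{equation}\label{eq:half1}
\log\frac{w_i^t}{z_i^t}=\eta_t\big(\hat g_i^t-\ip{w^t}{\hat g^t}\big)+K_t .
\end{equation}
Let $h=e^t-\lambda^t$. Since $s-s^2\le\log(1+s)\le s$ for $s\ge-\frac12$, \eqref{eq:z} gives
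\begin{equation}\label{eq:half2}
\log\frac{z_i^{t+1}}{w_i^t}=\log(1+h_i)-\log(1+\ip{w^t}{h})\ge h_i-\ip{w^t}{h}-h_i^2 .
\end{equation}
Add these two relations and use $h_i^2\le2(e_i^t)^2+2(\lambda_i^t)^2\le2(e_i^t)^2+\frac12\lambda_i^t$ to get
\begin{equation}\label{eq:step}
\log\frac{z_i^{t+1}}{z_i^t}\ge\eta_t\big(g_i^t-\ip{w^t}{g^t}\big)+K_t-2(e_i^t)^2+\ip{w^t}{\lambda^t}-\frac32\lambda_i^t .
\end{equation}
It remains to total the penalties. If $\lambda_j^t>0$ then $w_j^t=p_j^t$, so $w_j^t\lambda_j^t=\frac14(p_j^t-p_j^{t-1})$ for every $j$. Also $\lambda_i^t\le\frac14\log(p_i^t/p_i^{t-1})$ and $p_i^T\le1$. Therefore
\begin{equation}\label{eq:penalty}
\sum_t\ip{w^t}{\lambda^t}=\frac{P_T-1}4
\qquad\text{and}\qquad
\sum_t\lambda_i^t\le\frac L4 .
\end{equation}
Now sum \eqref{eq:step} over $t$. The left side telescopes to $\log(d\,z_i^{T+1})\le L$. The claim follows from \eqref{eq:penalty} and $L+\frac38L+\frac14\le2L$, which holds because $L\ge\log2$.
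\end{proof}

\subsection{Bounding the prediction errors}

We next show that the negative term in Lemma~\ref{lem:regret} covers the errors made by Algorithm~\ref{alg}.

\begin{lemma}\label{lem:learn}
In Algorithm~\ref{alg}, $\sum_{t=1}^T(e_i^t)^2\le P_T/8$ for every $i\in[d]$.
\end{lemma}
\begin{proof}
Let $r^t$ be row $i$ of $M^{t+1}-M^t$. Step~3 ensures $M^{t+1}(w^t-z^t)=G(w^t-z^t)$, so $e_i^t=\eta_t\ip{r^t}{w^t-z^t}$. By Lemma~\ref{lem:kl} and $w^t+z^t\le4p^t$,
\begin{equation}\label{eq:err}
(e_i^t)^2\le8\eta_t^2K_t\norm{r^t}_{p^t}^2\le\tfrac1{32}\norm{r^t}_{p^t}^2 .
\end{equation}
Lemma~\ref{lem:proj}, with $q^t=p^t$ and $a$ equal to row $i$ of $G$, gives $\sum_t\norm{r^t}_{p^t}^2\le4P_T$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Substitute Lemma~\ref{lem:learn} into Lemma~\ref{lem:regret}. The terms in $P_T$ cancel, and $\ip{w^t}{g^t}=0$ by skew-symmetry. Maximizing over $i$ leaves
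\begin{equation}\label{eq:key}
S\max_i(G\bar w)_i+\sum_tK_t\le2L .
\end{equation}
Both terms on the left are nonnegative. In particular $\sum_t(K_t+\delta)\le3L$, so convexity of $s\mapsto s^{-1/2}$ gives
\[
S=\frac1{16}\sum_t(K_t+\delta)^{-1/2}\ge\frac T{16}\Big(\frac{3L}T\Big)^{-1/2}.
\]
By \eqref{eq:sym} and \eqref{eq:key}, the marginals of $\bar w$ have gap at most $4L/S\le64\sqrt3\,(L/T)^{3/2}$. This is at most $\epsilon$ for $T=\lceil24\epsilon^{-2/3}L\rceil$, since $3\cdot64^2\le24^3$. The algorithm makes $2T$ queries.
\end{proof}

\begin{remark}
Exact fixed points are unnecessary. Apart from positivity, we used \eqref{eq:w} only through the ``$\ge$'' direction of \eqref{eq:half1}. Allowing additive slack $\delta$ there changes $2L$ to $3L$ in \eqref{eq:key}. The relaxed inequalities hold strictly near a fixed point, so a search through the positive rational points of $\Delta^d$ finds a suitable $w^t$ in finitely many steps.
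\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Algorithm for \texorpdfstring{$\ell_2$-$\ell_1$}{l2-l1} games}

Here we do not symmetrize. The simplex player runs the updates of Section~\ref{sec:main}, and the ball player takes Euclidean extragradient steps.

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $d=m$, $L=\log m$, and $\delta=L/T$, and let $\Pi$ be Euclidean projection onto $\B^n$. Besides $z^t$ and $p^t$, maintain a center $u^t\in\B^n$ and two models $M^t,N^t\in\R^{m\times n}$, all three initially zero. In round $t$, query $(u^t,z^t)$. By Brouwer's theorem, choose $(x^t,w^t)\in\B^n\times\Delta^m$ satisfying \eqref{eq:w} and $x^t=\Pi(u^t-\eta_t\hat f^t)$, where
\begin{gather*}
\hat g^t=Au^t+M^t(x^t-u^t),\qquad \hat f^t=A^\top z^t+(N^t)^\top(w^t-z^t),\\
D_t=K_t+\tfrac12\norm{x^t-u^t}_2^2,\qquad \eta_t=\frac1{16\sqrt{D_t+\delta}} .
\end{gather*}
A second query gives $g^t=Ax^t$ and $f^t=A^\top w^t$. Apply \eqref{eq:z} and set $u^{t+1}=\Pi(u^t-\eta_tf^t)$.

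\emph{Updating $M^t$.} Project row $i$, in the unweighted Euclidean norm, onto $\{\mu:\ip{\mu}{x^t-u^t}=(Ax^t-Au^t)_i\}$. This set contains row $i$ of $A$, so by the Pythagorean inequality the squared lengths of the corrections sum to at most $1$. Since $\eta_t^2\norm{x^t-u^t}_2^2\le\frac1{128}$, Cauchy--Schwarz gives $\sum_t(e_i^t)^2\le\frac1{128}$. In particular $\norm{e^t}_\infty\le\frac14$, so positivity and $w^t+z^t\le4p^t$ follow as in Lemma~\ref{lem:ok}. Lemma~\ref{lem:regret} now yields
\begin{equation}\label{eq:yplayer}
\sum_t\eta_t\big((Ax^t)_i-\ip{w^t}{Ax^t}\big)+\sum_tK_t\le2L+\frac1{64}-\frac{P_T}4 .
\end{equation}

\emph{Updating $N^t$.} Project $N^t$ onto the set of matrices $N$ with rows in $\B^n$ and $N^\top(w^t-z^t)=A^\top(w^t-z^t)$, using the squared norm $\sum_jp_j^t\norm{N_{j,:}}_2^2$. The proof of Lemma~\ref{lem:proj} applies unchanged with $\B^n$ in place of $[-1,1]$, as both have diameter $2$. So the squared corrections sum to at most $4P_T$. Applying the bound \eqref{eq:err} to each column of $N^{t+1}-N^t$ gives $\sum_t\eta_t^2\norm{f^t-\hat f^t}_2^2\le P_T/8$.

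\emph{The ball player's regret.} Fix $v\in\B^n$. The optimality conditions of the two projections onto $\B^n$, and Young's inequality, give
\begin{align*}
2\eta_t\ip{\hat f^t}{x^t-u^{t+1}}&\le\norm{u^t-u^{t+1}}_2^2-\norm{x^t-u^t}_2^2-\norm{x^t-u^{t+1}}_2^2,\\
2\eta_t\ip{f^t}{u^{t+1}-v}&\le\norm{u^t-v}_2^2-\norm{u^{t+1}-v}_2^2-\norm{u^t-u^{t+1}}_2^2,\\
2\eta_t\ip{f^t-\hat f^t}{x^t-u^{t+1}}&\le\eta_t^2\norm{f^t-\hat f^t}_2^2+\norm{x^t-u^{t+1}}_2^2 .
\end{align*}
Adding these, summing over $t$, and halving,
\begin{equation}\label{eq:xplayer}
\sum_t\eta_t\ip{w^t}{A(x^t-v)}+\frac12\sum_t\norm{x^t-u^t}_2^2\le\frac12+\frac{P_T}{16}.
\end{equation}

Let $(\bar x,\bar w)=\frac1S\sum_t\eta_t(x^t,w^t)$ with $S=\sum_t\eta_t$. Adding \eqref{eq:yplayer} and \eqref{eq:xplayer} and maximizing over $i$ and $v$ gives $S\cdot\gap(\bar x,\bar w)+\sum_tD_t\le3L$. The gap is nonnegative, so $\sum_t(D_t+\delta)\le4L$, and convexity gives $S\ge T^{3/2}/(32\sqrt L)$. Hence $\gap(\bar x,\bar w)\le96(L/T)^{3/2}$, which is at most $\epsilon$ for $T=\lceil24\epsilon^{-2/3}L\rceil$.
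\end{proof}

\subsection{A variant with convex-concave subproblems}

Algorithm~\ref{alg} appeals to Brouwer's theorem because its rows are learned separately, so $M^t$ need not be skew-symmetric. Learning them together avoids this.

\begin{proposition}\label{prop:convex}
For $\epsilon\in(0,1]$, an $\epsilon$-solution of an $\ell_1$-$\ell_1$ game can be found deterministically with $O(\epsilon^{-2/3}\log^{4/3}(mn))$ queries by an algorithm whose only subproblems are weighted Euclidean projections and explicit entropy-regularized matrix games.
\end{proposition}
\begin{proof}
Let $\gamma=1/(256\sqrt L)\le\frac1{16}$, and change Algorithm~\ref{alg} as follows.
\begin{itemize}
\item In Step~1, accept any $(w^t,\eta_t)$ satisfying \eqref{eq:w} with $\eta_t\sqrt{K_t+\delta}\in[\gamma/2,\gamma]$.
\item In Step~2, set $z_i^{t+1}\propto w_i^t\exp(e_i^t-\lambda_i^t)$.
\item In Step~3, project $M^t$, with entry weights $p_i^tp_j^t$, onto the set of skew-symmetric $M\in[-1,1]^{d\times d}$ with $M(w^t-z^t)=G(w^t-z^t)$.
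\end{itemize}

\emph{Implementing Step~1.} For $\eta\ge0$, consider the strongly convex-concave game
\[
\min_{u\in\Delta^d}\max_{v\in\Delta^d}\ \eta\,v^\top M^tu+\eta\ip{Gz^t-M^tz^t}{v-u}+\KL(u\|z^t)-\KL(v\|z^t).
\]
Swapping $u$ and $v$ negates the objective, so its unique saddle point has the form $(w,w)$. The optimality condition for $v$ is then \eqref{eq:w}. By uniqueness and compactness, $w$ is continuous in $\eta$. The quantity $\eta\sqrt{\KL(w\|z^t)+\delta}$ is zero at $\eta=0$ and at least $\gamma$ at $\eta=\gamma/\sqrt\delta$. So bisection finds an acceptable $\eta_t$, using no queries.

\emph{Analysis.} The bounds of Lemma~\ref{lem:ok} still hold, since $\gamma\le\frac1{16}$ and $\exp(\frac34)<3$. Because $\exp(s)\le1+s+s^2$ for $s\le1$, the lower bound in \eqref{eq:half2} holds with $h_i^2$ replaced by $\sum_jw_j^th_j^2\le2\sum_jp_j^t(e_j^t)^2+\frac12\ip{w^t}{\lambda^t}$. Fix $\tau\le T$. The first inequality of \eqref{eq:err} and Lemma~\ref{lem:proj}, now with weights $p_i^tp_j^t$, give $\sum_{t\le\tau}\sum_jp_j^t(e_j^t)^2\le32\gamma^2P_\tau^2$. Summing \eqref{eq:half1} and the modified \eqref{eq:half2} over $t\le\tau$, and using \eqref{eq:penalty} for these rounds, we obtain
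\begin{equation}\label{eq:boot}
\max_i\sum_{t\le\tau}\eta_t(Gw^t)_i+\sum_{t\le\tau}K_t+\frac{P_\tau}8\le2L+\frac{P_\tau^2}{1024L}.
\end{equation}
The first two terms are nonnegative, so $P_\tau\le64L$ implies $P_\tau\le32L$. As $P_0=1$ and $P_\tau\le P_{\tau-1}+1$, induction gives $P_T\le32L$. Thus \eqref{eq:boot} with $\tau=T$ implies \eqref{eq:key}. As before, $S\ge\frac\gamma2T^{3/2}/\sqrt{3L}$, so the gap is at most $4L/S=O(L^2/T^{3/2})$, and $T=O(\epsilon^{-2/3}L^{4/3})$ rounds suffice.
\end{proof}

\end{document}
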